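# Square-Root Regret without Mixing in Stochastic Games with Unknown Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player stochastic games in which each player controls its own Markov chain, does not know its transition kernel, and interacts with the others through the rewards. Existing no-regret guarantees along a continuing trajectory require every stationary policy to mix quickly. We remove this requirement. The chains need only be communicating and aperiodic, and the reward functions may change arbitrarily over time. Each player observes its own state and its own payoff vector at the opponents' realized states and actions. We give a fully online, uncoupled algorithm under which, with high probability, every player has realized regret $\widetilde O(n^{3/2}d^3\sqrt{DT})$ against all stationary occupancy measures. Here $d$ bounds the number of local state–action pairs and $D$ measures the time needed to steer a local chain. The dependence on $D$ and $T$ is optimal up to logarithmic factors. The guarantee relies on self-play, since one myopic opponent can force linear regret on any algorithm. In place of mixing, the proof uses an explicit product measure that the joint learning process nearly preserves in every game. We also show that the payoff vector is necessary. With realized payoffs alone, even a centralized controller suffers regret $T^{\theta}$, for any $\theta<2/3$, in some fixed game with $O(\log T)$ two-state players.

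## 1 Introduction

An agent with a physical state cannot randomize afresh at every step. A robot's position, a battery's charge and the length of a queue all persist, and other agents can infer them from their own payoffs and react. No-regret learning in repeated games depends on fresh randomization, so persistence is a basic obstacle to extending it to dynamic systems.

Stochastic games with independent chains isolate this obstacle. Each player steers its own finite Markov chain, and the players affect one another only through the rewards (Altman et al., 2008; Etesami, 2024). For unknown kernels, Etesami (2026) recently gave a fully online decentralized algorithm with regret of order $\sqrt T$ against comparators that obey an exploration floor. That analysis assumes that every stationary policy is ergodic and contracts in one step. Mixing then randomizes on the player's behalf, because the chain forgets its state before the opponents' slowly moving policies can respond.

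This assumption excludes a robot that can stand still, a patrol along a cycle, and any chain in which two states have no common successor. Etesami (2026) remarks that communicating assumptions might suffice for other algorithms. There is a serious difficulty, however. In a communicating chain, a change of policy costs travel time. A player aiming at regret $\sqrt T$ can therefore afford about $\sqrt T$ changes, and it stays predictable for about $\sqrt T$ steps at a time. This is also the time scale on which its opponents learn. Bounds against oblivious adversaries do not apply, and forcing the two time scales apart by batching leads to the rate $T^{2/3}$.

This paper shows that the time scales need not be separated. Each player keeps a score vector that tracks its regret. It follows one stationary policy and abandons it with a small probability that grows when its payoffs are low. We choose this probability so that the player's update nearly preserves a certain measure on its internal state, *for every payoff vector it might receive*. The joint update then nearly preserves the product of these measures, however the rewards couple the players. This product has exponentially small density wherever some player has large regret, so large regret is unlikely.

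The resulting tail bound is exponential, which lets us handle both travel times and unknown kernels by changes of measure. We never need to estimate the stationary distribution of a slowly mixing policy.

### 1.1 Related Work

Decentralized learning with independent chains was developed by Etesami (2024), Qin and Etesami (2023) and Etesami (2026), all under uniform ergodicity. The last paper is our starting point, and we borrow its asynchronous dyadic confidence updates. It uses realized payoffs only and evaluates the stationary values of the current policies. We use payoff vectors and evaluate the rewards actually collected, so neither theorem contains the other. For general discounted stochastic games, D'Andrea and Light (2026) bound a different regret, based on one-step deviations.

For a single agent facing an oblivious adversary, Even-Dar et al. (2009) obtained $\sqrt T$ regret under mixing. Chandrasekaran and Tewari (2021) obtained it for known communicating kernels that are deterministic or have a waiting state, and our chase routine descends from their procedure for catching up with a policy. Dai et al. (2022) treat bandit feedback in that setting. The recent optimal bounds for unknown kernels (Li and Tsuchiya, 2026; Zhang, 2026) are episodic, with free resets. None of these results covers opponents who react to a persistent state.

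Our redraw rule extends the shrinking dartboard of Geulen et al. (2010) and its continuous version (Anava et al., 2015). Low-switching algorithms of this kind fail against adaptive adversaries (Altschuler and Talwar, 2018). Fast self-play rates in normal-form games (Daskalakis et al., 2021; Liu et al., 2026; Soleymani and Piliouras, 2026) concern a fixed game and expected payoffs against mixed strategies, and they do not charge for switching.

The invariance argument is related to volume preservation of regularized learning (Mertikopoulos et al., 2018), passivity (Fox and Shamma, 2013; Cheung and Piliouras, 2021), product-form networks (Kelly, 1979) and the work identity of Jarzynski (1997). We know of no earlier use of such an argument to bound the regret of players with persistent states. Optimistic kernels and their occupancy polytopes come from Jaksch et al. (2010) and Rosenberg and Mansour (2019). Our lower bound adapts the multiscale noise of Dekel et al. (2014).

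### 1.2 Contributions

- We prove that $\widetilde O(\sqrt{DT})$ realized regret is attainable by all players at once, with unknown kernels and arbitrary time-varying rewards (Theorem 1). No mixing, cover-time bound, exploration floor, communication or shared randomness is needed.
- We identify a product measure that the coupled learning process nearly preserves in every game (Lemma 3).
- We show that with realized payoffs alone, the $\sqrt T$ rate cannot survive the removal of mixing with polynomial dependence on the game's parameters (Theorem 2). This holds even for fixed rewards, known kernels and centralized control.

### 1.3 Organization

Sections 2 and 3 give the model and preliminaries. Section 4 presents the algorithm, and Section 5 proves its regret bound. Section 6 contains the lower bound, Section 7 gives applications, and Section 8 concludes. Omitted proofs are in the appendices.

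**Notation.** $\Delta(\mathcal X)$ is the probability simplex on $\mathcal X$, and $\mathbf 1$ is the all-ones vector. The letter $c$ denotes a universal constant that may change between statements. The notation $\widetilde O$ hides logarithmic factors.

## 2 Problem Formulation

Player $i\in[n]$ has finite state and action sets $\mathcal S_i$ and $\mathcal A_i$. Put $\mathcal X_i=\mathcal S_i\times\mathcal A_i$ and $d=\max_i|\mathcal X_i|$. At time $t=0,\dots,T-1$ the player occupies the pair $X_i^t=(S_i^t,A_i^t)$ and receives $r_i^t(X^t)\in[0,1]$. The initial states and the functions $r_i^t$ are fixed before play and are otherwise arbitrary.

**Assumption 1.** Given the history and the current actions, the next states are independent, and $S_i^{t+1}\sim P_i(\cdot\mid X_i^t)$.

**Assumption 2.** There are an integer $L\ge1$ and $p\in(0,1]$ with the following property. For every $i$ and $s,s'\in\mathcal S_i$, some time-dependent policy started at $s$ is at $s'$ after exactly $L$ steps with probability at least $p$. We call $D=L/p$ the *steering time*.

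Assumption 2 holds for some $L$ and $p$ exactly when uniformly random actions make each chain irreducible and aperiodic. It is weaker than the assumption of Etesami (2026). Indeed, with contraction factor $1-\kappa$ and cover time $H$, every stationary probability is at least $1/(H+1)$. One can then take $L=\lceil\kappa^{-1}\log(4H+4)\rceil$ and $p=1/(2H+2)$.

After step $t$, player $i$ observes its next state and its *payoff vector*
$$g_i^t=r_i^t(\cdot,X_{-i}^t)\in[0,1]^{\mathcal X_i}.$$
It observes nothing else about the opponents. It knows $n,d,L,p$ and $T$, but not the kernels or the reward functions.

The stationary occupancy measures of a kernel $P$ form the polytope
$$\mathcal K(P)=\Big\{\rho\in\Delta(\mathcal X):\ \sum_a\rho(s',a)=\sum_x\rho(x)P(s'\mid x)\ \text{ for all }s'\Big\}.$$

**Definition 1.** The realized regret of player $i$ is
$$\mathrm{Reg}_i(T)=\max_{\rho\in\mathcal K(P_i)}\sum_{t<T}\big(\langle\rho,g_i^t\rangle-g_i^t(X_i^t)\big).$$

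The benchmark is the expected reward of any stationary policy, started in any of its stationary distributions, against the opponents' realized trajectory. The next proposition records what cannot be achieved.

**Proposition 1.**

1. There is a fixed two-player game with $D=1$ in which player 1 has regret at least $T/2-1$, whatever it does, if player 2 best responds to its previous payoff vector.
2. There is a fixed two-player game with communicating but periodic chains in which player 1 always has regret $T/2$.
3. For each even $k\le T$, there is a one-player chain with $d=4$ and $D\le2k$ on which every algorithm has expected regret $\Omega(\sqrt{kT})$ for some reward sequence.

## 3 Preliminaries on Occupancy Polytopes and Exponential Weights

We omit the player index in this section and the next. Fix $T\ge2$ and $\gamma\in(0,1)$, and set
$$\Lambda=\log\frac{16nd^2T}{\gamma},\qquad\Gamma=nd^2\Lambda^3,\qquad\eta=\frac1{\sqrt{nd^2DT}},\qquad\sigma^2=d^2D\,\Gamma.\tag{1}$$

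### 3.1 Smoothed Kernels and Their Polytopes

To keep likelihood ratios finite, we plan with strictly positive kernels. Define
$$P^\circ(s'\mid x)=\Big(1-\frac1{2T}\Big)P(s'\mid x)+\frac1{2T|\mathcal S|}.$$

**Lemma 1.** For every $G\in[0,T]^{\mathcal X}$,
$$\max_{\rho\in\mathcal K(P)}\langle\rho,G\rangle\le\max_{\rho\in\mathcal K(P^\circ)}\langle\rho,G\rangle+D/2.$$

Let $\mathcal P=\prod_x\mathcal P(x)$ be a set of strictly positive kernels, where each row set $\mathcal P(x)$ is a nonempty intersection of a box with $\Delta(\mathcal S)$. Then $\mathcal K(\mathcal P)=\bigcup_{P'\in\mathcal P}\mathcal K(P')$ is a nonempty polytope, because its constraints are linear in the variables $\rho(x)P'(s'\mid x)$.

For each $\rho\in\mathcal K(\mathcal P)$, choose measurably a kernel $P^\rho\in\mathcal P$ with $\rho\in\mathcal K(P^\rho)$, and let $\pi^\rho(a\mid s)\propto\rho(s,a)$. The chain on $\mathcal X$ driven by $P^\rho$ and $\pi^\rho$ preserves $\rho$.

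### 3.2 Exponential Weights

Let $U$ be the uniform probability measure on $\mathcal K(\mathcal P)$ within its affine hull. For $R\in\mathbb R^{\mathcal X}$, define
$$Z(R)=\int e^{\eta\langle\rho,R\rangle}U(d\rho),\qquad\omega(R)=\frac{Z(R)}{1+Z(R)},\qquad\mu_R(d\rho,y)=\frac{e^{\eta\langle\rho,R\rangle}}{Z(R)}\,U(d\rho)\,\rho(y).$$
Thus $\mu_R$ draws an occupancy measure $\rho$ by exponential weights and then draws a pair $y$ from $\rho$.

## 4 A Fully Online Decentralized Algorithm without Mixing

### 4.1 Confidence Sets

Initially, $\mathcal P(x)$ consists of all $\varphi\in\Delta(\mathcal S)$ whose entries are at least $1/(2T|\mathcal S|)$. When the number $N$ of observed transitions from $x$ reaches a power of two, the player computes their empirical distribution $\bar P(\cdot\mid x)$ and sets
$$\mathcal P(x)=\Big\{\varphi\in\Delta(\mathcal S):\ \varphi(s')\ge\tfrac1{2T|\mathcal S|},\ \ \big|\sqrt{\varphi(s')}-\sqrt{\bar P(s'\mid x)}\big|\le2\sqrt{\Lambda/N}\ \ \forall s'\Big\}.\tag{2}$$
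This set contains the smoothed empirical row, so it is nonempty. Each update starts a new *epoch* for this player alone. A player has at most $J=1+d(1+\lfloor\log_2T\rfloor)=O(d\Lambda)$ epochs.

### 4.2 Description of the Algorithm

The player maintains a *score* $R$, a *plan* $\rho\in\mathcal K(\mathcal P)$, and a *marker* $Y\in\mathcal X$. The marker is the pair that the player would like to occupy. The player is either *locked*, in which case $X^t=Y$, or it is chasing the marker.

To begin a *chase*, the player draws a target state uniformly at random. By backward induction it chooses an $L$-step policy, together with a row from $\mathcal P(x)$ for each step and pair $x$, to maximize the probability of ending at the target. Beginning a chase unlocks the player and cancels any chase in progress.

**Algorithm 1.** At the start of each epoch, draw $R$ uniformly from $[-1,0]^{\mathcal X}$, draw $(\rho,Y)\sim\mu_R$, and begin a chase. At each time $t$:

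1. If locked, play the action in $Y$ and put $\varphi^t=P^\rho(\cdot\mid Y)$. Otherwise play the chase action and let $\varphi^t$ be the row chosen for it. Observe $g^t$ and $S^{t+1}$.
2. Set $R\leftarrow R+g^t-g^t(Y)\mathbf 1+\xi^t$, where $\xi^t\sim N(0,\sigma^2I)$.
3. With probability
$$\alpha=\eta\big(3-\langle\rho,g^t\rangle-\omega(R)\,g^t(Y)\big)\in[\eta,3\eta],\tag{3}$$
*redraw* $(\rho,Y)\sim\mu_R$ and begin a chase.
4. If there was no redraw, advance the marker. Its new state is $S^{t+1}$ if the player is locked, and an independent sample from $P^\rho(\cdot\mid Y)$ otherwise. Its new action is drawn from $\pi^\rho$. If a chase has now lasted $L$ steps, lock if $S^{t+1}$ equals the marker's state, and otherwise begin another chase.
5. Record the transition. If the count of $X^t$ is now a power of two, apply (2) and start a new epoch.

Probabilities are truncated at one, which matters only when Theorem 1 is trivial. We call $\varphi^t$ the *planned row*. It always belongs to the current set $\mathcal P(X^t)$.

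The term $\langle\rho,g^t\rangle$ in (3) is the shrinking-dartboard term. The additional term $\omega(R)g^t(Y)$ makes a player with positive regret abandon an unlucky marker sooner. The Gaussian noise lets the analysis absorb the disturbance caused by other players' chases.

**Remark 1 (computation).** The algorithm needs dynamic programming, and sampling and integration of a log-concave density in at most $d$ dimensions. The latter two have randomized polynomial-time approximations (Lovász and Vempala, 2006). We analyze exact operations. An error of $\eta$ in $\omega$ changes only the constants in Lemma 6, and total-variation errors in sampling add to the failure probability.

## 5 Finite-Time Regret Guarantee

The analysis has three parts. We first remove the unknown kernels. We then study an ideal process in which the players move to their markers instantly. Finally, we account for the chases.

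### 5.1 True and Planned Transitions

A *schedule* $\Sigma$ lists each player's update times and the row sets installed at those times. It is *valid* if every confidence set of player $i$ contains $P_i^\circ$, for all $i$.

Let $\mathbb P$ be the law of the actual play. Let $\mathbb Q_\Sigma$ be the law obtained when the confidence sets follow the fixed schedule $\Sigma$ and each $S_i^{t+1}$ is drawn from the planned row $\varphi_i^t$. Under $\mathbb Q_\Sigma$, the players' models are exactly right.

**Lemma 2.** For every event $\mathcal E$ determined by the trajectory,
$$\mathbb P(\mathcal E)\le\gamma/2+e^{c\Gamma}\max_{\Sigma\text{ valid}}\mathbb Q_\Sigma(\mathcal E).$$

### 5.2 The Ideal Process and Regret Decomposition

Let $Y_i^t$ be the marker at the beginning of step $t$, and define
$$\tilde g_i^t=r_i^t(\cdot,Y_{-i}^t),\qquad\widetilde{\mathrm{Reg}}_i=\max_{\rho\in\mathcal K(P_i^\circ)}\sum_{t<T}\big(\langle\rho,\tilde g_i^t\rangle-\tilde g_i^t(Y_i^t)\big).$$
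Call a step *clean* if all players are locked. On a clean step $X^t=Y^t$, so Lemma 1 gives
$$\mathrm{Reg}_i(T)\le\widetilde{\mathrm{Reg}}_i+2\,\#\{\text{unclean steps}\}+D/2.\tag{4}$$

The *ideal process* for $\Sigma$, with law $\mathbb I_\Sigma$, has only scores, plans and markers. Epochs start as in Algorithm 1. Each player performs Steps 2 and 3 with $\tilde g_i^t$ in place of $g_i^t$. If it does not redraw, it advances its marker by $P^\rho$ and $\pi^\rho$. The players are still fully coupled through the vectors $\tilde g_i^t$.

### 5.3 Main Regret Analysis

The next lemma is the core of the proof. Write $\theta_i=(\rho_i,Y_i)$ and, for the current confidence sets, define the infinite measure
$$\Psi=\bigotimes_{i=1}^n\frac{dR_i\ \mu_{R_i}(d\theta_i)}{1+Z_i(R_i)}.$$

**Lemma 3.** Suppose $n\eta\le1/10$. Whatever the reward functions, one step of the ideal process, before any epoch change, maps $\Psi$ to a measure that is at most $\exp\big((18n^2+5n\sigma^2)\eta^2\big)\Psi$.

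The score update changes the density of $\Psi$ at first order in $\eta$. Rule (3) cancels this change for each player and each payoff vector. The interaction between players first appears at order $n^2\eta^2$.

Now $\log Z_i(R_i)$ is roughly $\eta$ times the regret of player $i$, and the scores range over a set of volume $T^{O(nd)}$. Iterating Lemma 3 therefore gives an exponential tail bound.

**Lemma 4.** Let $\Sigma$ be valid, $z\ge\Gamma$, and $\eta T\ge cz$ for a sufficiently large $c$. Then
$$\mathbb I_\Sigma\Big(\max_i\widetilde{\mathrm{Reg}}_i>cz/\eta\Big)\le e^{-z}.$$

It remains to control the chases. Put $m=\lceil1/\eta\rceil$. Let $\mathcal G_C$ be the event that every interval of at most $m$ steps contains at most $C$ unclean steps.

**Lemma 5.** If $\Sigma$ is valid, $L\le T$ and $z\ge\Gamma$, then $\mathbb Q_\Sigma(\mathcal G_C)\ge1-e^{-z}$ for $C=c\,dDz$.

An unclean step corrupts the players' scores, and the ideal process has no contraction that would make this error fade. We instead spread each error over the next $m$ steps and hide it in the Gaussian noise.

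**Lemma 6.** Suppose $n\eta\le1/10$, $\eta T\ge1$ and $1\le C\le1/\eta$. For every event $\mathcal E$ determined by the markers,
$$\mathbb Q_\Sigma(\mathcal E\cap\mathcal G_C)^2\le\exp\Big(c\,n\eta^2T\big(C+dC^2/\sigma^2\big)\Big)\,\mathbb I_\Sigma(\mathcal E).$$

These lemmas combine into the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let all players follow Algorithm 1. For every sequence of reward functions, with probability at least $1-\gamma$,
$$\max_{i\in[n]}\mathrm{Reg}_i(T)\le c\,n^{3/2}d^3\sqrt{DT}\,\log^3\frac{16nd^2T}{\gamma}.$$

*Proof.* The right side equals $c\Gamma/\eta$. Since regret is at most $T$, we may assume $\eta T\ge c_0\Gamma$, where the universal constant $c_0$ is chosen last. By (1), this gives
$$\eta\le\frac1{c_0\,nd^2D\,\Gamma}\qquad\text{and}\qquad L\le D\le T.\tag{5}$$

Let $c_1$ be the constant in Lemma 2, and fix a valid $\Sigma$. Apply Lemma 5 with $z_1=(c_1+1)\Gamma$. It gives $C=O(dD\Gamma)$ with $\mathbb Q_\Sigma(\mathcal G_C)\ge1-e^{-z_1}$. By (5), the hypotheses of Lemma 6 hold when $c_0$ is large. Since $n\eta^2T=1/(d^2D)$ and $\sigma^2=d^2D\Gamma$, the exponent in that lemma is at most $c_2\Gamma$ for a universal $c_2$.

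Apply Lemma 4 with $z_2=2z_1+c_2\Gamma$, and let $\mathcal E$ be its exceptional event. Lemma 6 gives $\mathbb Q_\Sigma(\mathcal E\cap\mathcal G_C)\le e^{-z_1}$.

On $\mathcal G_C$ there are at most $C\lceil T/m\rceil\le2C\eta T=O(\Gamma/\eta)$ unclean steps. Also $D\le1/\eta$. By (4), all regrets are therefore $O(\Gamma/\eta)$ outside an event of $\mathbb Q_\Sigma$-probability at most $2e^{-z_1}$. By Lemma 2, the actual failure probability is at most $\gamma/2+2e^{-\Gamma}\le\gamma$. ∎

Dividing by $T$ gives a coarse-correlated-equilibrium property of the realized play.

**Corollary 1.** Suppose the reward functions do not depend on time, and let $\hat\nu$ be the empirical distribution of $X^0,\dots,X^{T-1}$. On the event of Theorem 1, for every $i$ and $\rho\in\mathcal K(P_i)$,
$$\mathbb E_{(x,y)\sim\hat\nu\otimes\rho}\,r_i(y,x_{-i})\le\mathbb E_{x\sim\hat\nu}\,r_i(x)+\widetilde O\big(n^{3/2}d^3\sqrt{D/T}\big).$$

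## 6 Realized Payoffs Alone Do Not Suffice

With time-varying rewards, the switching-cost bound of Dekel et al. (2014) already rules out $\sqrt T$ regret from realized payoffs. We now treat fixed rewards, as in Etesami (2026). Here the noise must be generated by the players' own chains, and cooperating players can freeze or replay it at a cost.

Fix $\theta\in(1/2,2/3)$ and an integer $K\ge1$ with $(2K+1)/(3K+2)>\theta$. Constants in this section and Appendix D may depend on $\theta$. Set
$$\epsilon=4T^{\theta-1},\qquad b=\lceil3\log_2T\rceil,\qquad\beta=\lceil\epsilon^{-1/(K+1)}\rceil,\qquad\zeta=\frac1{16(K+1)\sqrt b}.$$

There are $n=1+(K+1)b$ players, each with the actions *idle* and *active*.

- Groups $k=0,\dots,K$ have $b$ players each, with binary states. An idle member of group $k$ has its state replaced by a fair bit with probability $\beta^{-k}$, and an active member with probability one. These players earn 1 when idle and 0 when active. Let $u_k\in\{0,1\}^b$ be the state of group $k$.
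- Player 0 has a state $s_0\in\{-1,1\}$, which flips exactly when it is active. It earns 0 when active. When idle it earns the following value, clipped to $[0,1]$:
$$V=\tfrac12+\epsilon\chi s_0+\zeta\sum_{k=0}^KW_k(u_k).$$

The sign $\chi$ and the tables $W_k$ specify the game. Assumption 2 holds with $L=1$ and $p=1/2$.

Consider a *centralized controller*, which chooses all actions, knows the kernels, and observes all states and realized rewards. Let $\mathbb P_\chi$ be the law of play when the table entries are independent standard Gaussians. Let $\mathcal B_\chi$ be the event that there are at most $n\epsilon T$ active moves in total and that $s_0=\chi$ in more than half of the steps.

**Lemma 7.** As $T\to\infty$, $\mathbb P_-(\mathcal B_+)\ge\mathbb P_+(\mathcal B_+)-o(1)$, uniformly over controllers.

**Theorem 2.** Let $\theta<2/3$ and let $T$ be sufficiently large. There are chains for $n=O(\log T)$ players, with $d=4$ and $D=2$, such that every centralized controller has $\max_i\mathrm{Reg}_i(T)>T^\theta$ with probability at least $1/3$ for some time-independent reward functions.

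*Proof.* We may assume $\theta>1/2$ and use the construction above. With probability $1-o(1)$, all table entries have absolute value at most $2\sqrt b$, and then $V\in[1/4,3/4]$. Comparing with idling at $s_0=\chi$ gives
$$\mathrm{Reg}_0(T)\ge2\epsilon\,\#\{t:s_0^t\ne\chi\}+\tfrac14\,\#\{t:\text{player 0 is active}\}.$$
The regret of any other player equals its number of active moves. Hence $\mathcal B_\chi$ occurs if all regrets are at most $T^\theta=\epsilon T/4$.

The events $\mathcal B_+$ and $\mathcal B_-$ are disjoint, so Lemma 7 gives $\mathbb P_+(\mathcal B_+)+\mathbb P_-(\mathcal B_-)\le1+o(1)$. For one of the signs, some regret therefore exceeds $T^\theta$ with probability at least $1/2-o(1)$. Averaging over the tables yields a fixed game with the same property. ∎

In particular, realized payoffs do not allow any bound of the form $\mathrm{poly}(n,d,D)\,T^\theta$ with $\theta<2/3$.

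## 7 Applications

### 7.1 Repeated Games with Switching Costs

Consider any sequence of normal-form games with utilities $u_i^t\in[0,1]$. Let a player's state be its previous action, and give it the reward $\frac12\big(u_i^t(a)+\mathbf 1\{a_i=s_i\}\big)$. Then $D=1$. Theorem 1 bounds each player's external regret plus its number of switches by $\widetilde O(\sqrt T)$, with polynomial dependence on the numbers of players and actions. Thus the rate known against oblivious adversaries remains attainable when the opponents are learners.

### 7.2 Navigation and Energy Management

Suppose a robot moves on a connected graph of diameter $D_0$ and can wait at any vertex. Each attempted move succeeds with an unknown probability of at least $1/2$, and otherwise the robot stays put. Uniform ergodicity fails, but Assumption 2 holds with $L=4D_0$ and $p=1/2$. Theorem 1 applies if the robot can evaluate its possible positions after each step, for example from a congestion map. Similarly, a storage owner can compute its payoff vector from the tariff and the aggregate demand of the other users.

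## 8 Conclusion

When players observe their payoff vectors, the ability to steer their chains is enough for $\sqrt T$ regret, even with unknown kernels and changing rewards. With realized payoffs alone it is not enough. We have not optimized the powers of $n$ and $d$, and the algorithm needs the steering parameters as input. Finding the right polynomial, removing that input, and controlling swap regret remain open.

## Appendix A. Omitted Proofs for Section 2

### A.1 Proof of Proposition 1

(1) Player 1 has states and actions $\{0,1\}$, and its action is its next state. Player 2 has one state and actions $\{0,1\}$. Let $r_1=\mathbf 1\{s_1\ne a_2\}$ and $r_2=\mathbf 1\{a_2=a_1\}$. The best response gives $A_2^t=A_1^{t-1}=S_1^t$, so player 1 earns nothing after the first step. The two comparators that remain at one state earn $T$ in total.

(2) Both players alternate deterministically between two states and start in the same state. With $r_1=\mathbf 1\{s_1\ne s_2\}$, player 1 earns 0 and its benchmark is $T/2$.

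(3) The states are $\pm1$. The action *move* earns 0 and flips the state with probability $1/k$. The action *work* keeps the state. We can take $L=k$ and $p=1/2$. Divide time into blocks of length $k/2$. In block $j$, working at $s$ earns $\frac12+\frac14\chi_js$, where the $\chi_j$ are independent fair signs.

Working throughout a block at its initial state earns $1/2$ per step in expectation. Each move forfeits at least $1/4$. With probability $1/k$ it changes the state, which gains at most $k/4$ within the block. So every algorithm earns at most $T/2$ in expectation. By Khintchine's inequality, the better fixed state earns $T/2+\Omega(\sqrt{kT})$ in expectation. ∎

## Appendix B. Omitted Proofs for Section 3

### B.1 Proof of Lemma 1

Repeating the policies of Assumption 2 reaches any state in expected time at most $D$. We use the following standard fact (Bartlett and Tewari, 2009). In such an MDP with rewards $g\in[0,1]^{\mathcal X}$, there are $\lambda$ and $h$, with $\max h-\min h\le D$, satisfying
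$$\lambda+h(s)=\max_a\{g(s,a)+(Ph)(s,a)\}.$$
Take $g=G/T$. Integrating against any $\rho\in\mathcal K(P)$ gives $\langle\rho,g\rangle\le\lambda$. Let $\rho'$ be the occupancy measure, under $P^\circ$, of a policy attaining the maxima. Integrating against $\rho'$ gives
$$\lambda=\langle\rho',g\rangle+\langle\rho',(P-P^\circ)h\rangle\le\langle\rho',g\rangle+\frac D{2T}.\qquad∎$$

## Appendix C. Omitted Proofs for Section 5

### C.1 Proof of Lemma 2

**Step 1: Confidence.** Generate the transitions from each pair by a separate i.i.d. sequence. Chernoff's bound and the inequality $\mathrm{kl}(q',q)\ge(\sqrt{q'}-\sqrt q)^2$ show that, after $N$ samples,
$$\big|\sqrt{\bar P_i(s'\mid x)}-\sqrt{P_i(s'\mid x)}\big|\le\sqrt{\Lambda/N}$$
with probability at least $1-2e^{-\Lambda}$. There are at most $nd^2T$ such inequalities, so all hold with probability at least $1-\gamma/4$. On this event the schedule is valid, because $|\sqrt{P_i^\circ}-\sqrt{P_i}|\le(2T)^{-1/2}$ entrywise.

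Put $H_i^t=\big\|\sqrt{P_i(\cdot\mid X_i^t)}-\sqrt{\varphi_i^t}\big\|_2^2$. On the same event, $H_i^t\le9d\Lambda/N$ when the current row set was computed from $N$ samples. Such a set is used for at most $N$ visits, and the initial set for at most one. Hence $\sum_{i,t}H_i^t=O(nd^2\Lambda^2)$.

**Step 2: Likelihood ratio.** Let $\mathbb Q$ be the law of Algorithm 1, with its data-driven schedule, when transitions are drawn from the planned rows. Then
$$\mathcal L=\frac{d\mathbb P}{d\mathbb Q}=\prod_{i,t}\frac{P_i(S_i^{t+1}\mid X_i^t)}{\varphi_i^t(S_i^{t+1})},$$
and each factor is at most $2dT\le e^\Lambda$.

Put $\lambda=1/\Lambda$ and $f(u)=u^{1+\lambda}-1-(1+\lambda)(u-1)$. For $0\le u\le4$, the inequality $u^{1+\lambda}\le(1-\lambda)u+\lambda u^2$ gives $f(u)\le(u-1)^2\le9(\sqrt u-1)^2$. For $4\le u\le e^\Lambda$, we have $f(u)\le eu\le11(\sqrt u-1)^2$. Writing $P$ and $\varphi$ for the true and planned rows, we get
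$$\sum_{s'}P(s')\Big(\frac{P(s')}{\varphi(s')}\Big)^{\lambda}=1+\sum_{s'}\varphi(s')f\Big(\frac{P(s')}{\varphi(s')}\Big)\le1+11H_i^t.$$
By Assumption 1 and iterated conditioning, $\mathbb E_{\mathbb P}\big[\mathcal L^\lambda\exp(-11\sum_{i,t}H_i^t)\big]\le1$. Markov's inequality and Step 1 now show that, with probability at least $1-\gamma/2$, the schedule is valid and $\log\mathcal L=O(\Gamma)$.

**Step 3: Fixing the schedule.** An update is specified by a time, a pair and at most $d$ counts. So there are at most $(1+Td(T+1)^d)^{nJ}=e^{O(\Gamma)}$ schedules. When driven by the same randomness, the processes $\mathbb Q$ and $\mathbb Q_\Sigma$ coincide on the event that the former produces $\Sigma$. Therefore
$$\mathbb P(\mathcal E)\le\frac\gamma2+e^{O(\Gamma)}\,\mathbb Q(\mathcal E\cap\{\text{valid schedule}\})\le\frac\gamma2+e^{O(\Gamma)}\sum_{\Sigma\text{ valid}}\mathbb Q_\Sigma(\mathcal E).\qquad∎$$

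### C.2 Proof of Lemma 3

**Step 1: The score update.** With respect to $dR\,U(d\rho)\rho(y)$, one factor of $\Psi$ has density $\psi$, where
$$\log\psi(R,\theta)=\eta\langle\rho,R\rangle-\log Z(R)-\log(1+Z(R)).$$
This function is concave in $R$. Its gradient is $\eta(\rho-(1+\omega)\bar\rho)$, where $\bar\rho$ is the mean of $\rho$ under $\mu_R$. The gradient has Euclidean norm at most $3\eta$.

Fix a payoff vector $g$ and put $v=g-g(y)\mathbf 1$. Let $\alpha$ be given by (3). Its mean over $\theta\sim\mu_R$ is $\bar\alpha=\eta(3-(1+\omega)\langle\bar\rho,g\rangle)$. Direct computation gives
$$-\langle v,\nabla\log\psi\rangle=\eta\big((1+\omega)\langle\bar\rho,g\rangle-\langle\rho,g\rangle-\omega g(y)\big)=\alpha-\bar\alpha.$$
By concavity and the Gaussian moment formula,
$$\mathbb E_\xi\,\psi(R-v-\xi,\theta)\le\psi(R,\theta)\exp\big(\alpha-\bar\alpha+5\sigma^2\eta^2\big).$$

For fixed $(\theta_1,\dots,\theta_n)$, the vectors $\tilde g_i$ do not depend on the scores. The joint score update is therefore a translation followed by independent noise. It maps $\Psi$ to a measure at most
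$$e^{5n\sigma^2\eta^2}e^{h}\,\Psi,\qquad\text{where }h=\sum_i(\alpha_i-\bar\alpha_i)\le2n\eta.$$

**Step 2: The redraws.** These leave the scores unchanged, so fix the scores and write $\mu_i=\mu_{R_i}$. Sum over the set $I$ of players who redraw. The image of $e^h\bigotimes_i\mu_i$ has the following density at $\theta'$ with respect to $\bigotimes_i\mu_i$:
$$\sum_{I\subseteq[n]}\int\Big[e^h\prod_{i\in I}\alpha_i\prod_{i\notin I}(1-\alpha_i)\Big](\theta_I,\theta'_{-I})\ \prod_{i\in I}\mu_i(d\theta_i).\tag{6}$$

Put $u=n\eta$ and $\tau=\sum_i\bar\alpha_i(\theta'_{-i})\le3u$. We bound the terms of (6) by the size of $I$.

- The term $I=\emptyset$ is at most $\exp(h-\sum_i\alpha_i)=e^{-\tau}$.
- The term $I=\{i\}$ is at most $e^{2u}\bar\alpha_i(\theta'_{-i})$, because $\tilde g_i$ does not depend on $\theta_i$.
- The terms with $|I|\ge2$ sum to at most $e^{2u}(e^{3u}-1-3u)$.

For $u\le1/10$, the total is at most
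$$(1-\tau+4.5u^2)+(\tau+6.7u^2)+6.2u^2\le1+18u^2.$$

**Step 3: The markers.** Advancing a marker preserves $\rho$, so advancing all markers preserves $\Psi$. The process does not advance a marker that has just been redrawn. Doing so would not change the transition law, since that marker is a fresh sample from $\rho$. Combining the three steps proves the lemma. ∎

### C.3 Proof of Lemma 4

The hypothesis and (1) give $n\eta\le1/10$. Let $R_{i,e}$ be the score of player $i$ at the end of its epoch $e$, where the last epoch ends at time $T$. Let $Z_{i,e}$ be the corresponding value of $Z$. Define
$$F=\prod_{i,e}(1+Z_{i,e})\,\mathbf 1\{\|R_{i,e}\|_\infty\le3T\}.$$

We follow the law of the process, weighted by the factors of $F$ from completed epochs, and bound it by a multiple of $\Psi$. Three operations change the multiple.

- Starting an epoch costs a factor 2, because the new score has density 1 on $[-1,0]^{\mathcal X_i}$, where $Z\le1$.
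- One step costs the factor in Lemma 3.
- Ending an epoch costs $(6T)^d$. The new weight cancels $1/(1+Z)$, and integrating out the player's variables leaves the volume of a box.

Since $(n^2+n\sigma^2)\eta^2T\le2\Gamma$ and $nJd\log(6T)=O(\Gamma)$, we obtain
$$\mathbb EF\le\big(2(6T)^d\big)^{nJ}\exp\big((18n^2+5n\sigma^2)\eta^2T\big)=e^{O(\Gamma)}.$$

Thus $\log F=O(z)$ with probability at least $1-e^{-z}/2$. With the same probability, the sum of any player's noise over any one of its epochs, or over the whole horizon, has sup norm $O(\sigma\sqrt{Tz})$. By (1) this is $O(z/\eta)$, which is at most $T$ by hypothesis. On both events all $\|R_{i,e}\|_\infty\le3T$, and so
$$\sum_{i,e}\log(1+Z_{i,e})=O(z).\tag{7}$$

Fix $i$ and $\rho^*\in\mathcal K(P_i^\circ)$. By validity, $\rho^*$ belongs to the polytope $\mathcal K$ of every epoch. The set $(1-1/T)\rho^*+\mathcal K/T$ has $U$-measure at least $T^{-d}$. On it, $\langle\rho,R_{i,e}\rangle\ge\langle\rho^*,R_{i,e}\rangle-6$. Hence
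$$\eta\langle\rho^*,R_{i,e}\rangle\le\log(1+Z_{i,e})+d\log T+6\eta.$$
All terms of (7) are nonnegative, so $\sum_e\langle\rho^*,R_{i,e}\rangle=O(z/\eta)$. Finally, the score recursion gives
$$\sum_{t<T}\big(\langle\rho^*,\tilde g_i^t\rangle-\tilde g_i^t(Y_i^t)\big)\le\sum_e\langle\rho^*,R_{i,e}\rangle+J+\Big\|\sum_{t<T}\xi_i^t\Big\|_\infty=O(z/\eta).\qquad∎$$

### C.4 Proof of Lemma 5

When a chase begins, sample in advance its target, the player's $L$-step path under the planned rows, and the marker's $L$-step path. Use these paths until the chase ends or is cancelled. This does not change $\mathbb Q_\Sigma$. Call the chase *good* if the two sampled paths end in the same state.

The confidence set contains $P^\circ$, so the player's path ends at the target with probability at least $(1-1/(2T))^Lp\ge p/2$. The marker's path is independent of both the uniform target and the player's path. Given everything sampled earlier, a chase is therefore good with probability at least $p/(2d)$.

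Fix an interval $W$ of at most $m$ steps and put $y=z+\log(2T)$. Each redraw has conditional probability at most $3\eta$, and $m\le2/\eta$. An exponential moment bound shows that $W$ contains at most $y+11n$ redraws with probability at least $1-e^{-y}$.

After a good chase begins, the same player can begin another chase only because of a redraw or a new epoch. On the preceding event, the number of good chases beginning in $W$ is therefore at most $k=y+12n+nJ$.

Order the chases beginning in $W$ by time and player, and pad the list with independent trials of success probability $p/(2d)$. By Chernoff's bound, more than $k$ of the first $N=\lceil16dk/p\rceil$ trials are good with probability at least $1-e^{-k}$. So, with probability at least $1-2e^{-y}$, fewer than $N$ chases begin in $W$. In that case $W$ contains at most $L(N+n)=O(dDz)$ unclean steps. A union bound over the at most $T$ maximal intervals completes the proof. ∎

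### C.5 Proof of Lemma 6

**Step 1: A corrected score.** For each player, omitting its index, define the error in the score increment by
$$\delta^t=\big(g^t-g^t(Y^t)\mathbf 1\big)-\big(\tilde g^t-\tilde g^t(Y^t)\mathbf 1\big).$$
It has sup norm at most 2 and vanishes on clean steps. In the following sums, let $s$ range over the times in $(t-m,t]$ that belong to the player's current epoch:
$$u^t=\frac1m\sum_s\delta^s,\qquad b^t=\sum_s\Big(1-\frac{t-s+1}m\Big)\delta^s.$$
Both vectors are determined before $\xi^t$ is drawn. They satisfy $b^t=b^{t-1}+\delta^t-u^t$, with $b$ reset to zero at each epoch start. The corrected score $\tilde R=R-b$ therefore evolves by
$$\tilde R\leftarrow\tilde R+\tilde g^t-\tilde g^t(Y^t)\mathbf 1+(\xi^t+u^t).\tag{8}$$
On $\mathcal G_C$ we have $\|b^t\|_\infty\le2C$ and $\|u^t\|_\infty\le2\eta C$.

**Step 2: A second law.** Define a law $\mathbb I'$ on full trajectories by making two changes to $\mathbb Q_\Sigma$. Give $\xi^t$ the mean $-u^t$, and perform Step 3 of the algorithm with $(\tilde R,\tilde g^t)$ in place of $(R,g^t)$.

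Under $\mathbb I'$, the noise in (8) is conditionally $N(0,\sigma^2I)$. Each marker that is not redrawn advances by $P^\rho$ and $\pi^\rho$, whether or not its player is locked. These transitions are conditionally independent across players. Thus $(\tilde R_i,\rho_i,Y_i)_{i\in[n]}$ is exactly the ideal process, and $\mathbb I'(\mathcal E)=\mathbb I_\Sigma(\mathcal E)$.

**Step 3: Second moments.** The ratio $d\mathbb Q_\Sigma/d\mathbb I'$ is a product of factors $\ell_j$, one for each noise draw and one for each redraw decision. Let $V_j$ be the conditional second moment of $\ell_j$ under $\mathbb I'$. Then $\prod_j\ell_j^2/V_j$ has mean one.

For a noise draw, on $\mathcal G_C$,
$$\log V_j=\|u^t\|_2^2/\sigma^2\le4d\eta^2C^2/\sigma^2.$$
For a redraw decision, let $\alpha,\tilde\alpha\in[\eta,3\eta]$ be the redraw probabilities under the two laws. Then
$$V_j-1=\frac{(\alpha-\tilde\alpha)^2}{1-\tilde\alpha}+\tilde\alpha\int\Big(\frac{\alpha}{\tilde\alpha}\frac{d\mu_R}{d\mu_{\tilde R}}-1\Big)^2d\mu_{\tilde R}.$$
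On $\mathcal G_C$, we have $|\log(d\mu_R/d\mu_{\tilde R})|\le4\eta C$ and $|\omega(R)-\omega(\tilde R)|\le2\eta C$. Since $\eta C\le1$, it follows that $V_j-1=O(\eta)$ on every step. On a clean step we also have $|\alpha-\tilde\alpha|\le2\eta^2C$, which improves this to $O(\eta^3C^2)=O(\eta^2C)$.

There are at most $2C\eta T$ unclean steps on $\mathcal G_C$. On that event, therefore,
$$\sum_j\log V_j\le B:=c\,n\eta^2T\big(C+dC^2/\sigma^2\big).$$
Hence $\mathbb E_{\mathbb I'}\big[(d\mathbb Q_\Sigma/d\mathbb I')^2\,\mathbf 1_{\mathcal G_C}\big]\le e^B$, and the Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix D. Omitted Proofs for Section 6

### D.1 Proof of Lemma 7

We run the game with $\chi=+1$ and construct a small shift of the tables that reproduces the same observations when $\chi=-1$.

**Step 1: Fresh states.** Attach to each member of group $k$ and each transition a fair bit and a coin with heads probability $\beta^{-k}$. The state is replaced by the bit if the coin shows heads or the player is active. Say that the group is *refreshed* at time $t$ if one of its coins shows heads in the transition into $t$.

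Put $w_k=\lceil3\beta^k\log T\rceil$. With probability $1-o(1)$, the following hold for all groups and times.

- (a) In any $w_k$ consecutive transitions, every member of group $k$ gets heads, and the group is refreshed $O(\log^2T)$ times.
- (b) If group $k$ is idle in the $w_k$ transitions before time $t$, then $u_k^t$ differs from all its states at times up to $t-w_k$.
- (c) Group 0 never repeats a state.

Part (a) follows from Chernoff and union bounds. For (b), the state $u_k^t$ consists of the bits attached to the members' most recent heads. Given (a) for these transitions, that vector is uniform and independent of the history up to time $t-w_k$. So (b) and (c) follow from $T^22^{-b}\le1/T$.

**Step 2: The shift.** Put $e_t^{K+1}=2\epsilon s_0^t/\zeta$. For $k=K,\dots,0$, define
$$\delta_k(u)=e_{t'}^{k+1},\qquad e_t^k=e_t^{k+1}-\delta_k(u_k^t),$$
where $t'$ is the first time at which group $k$ is in state $u$. Unvisited entries are not shifted. All these numbers have absolute value at most $2^{K+2}\epsilon/\zeta$. By (c), $e_t^0=0$ for all $t$, so
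$$\zeta\sum_k\delta_k(u_k^t)=2\epsilon s_0^t.\tag{9}$$

**Step 3: The size of the shift.** Work on $\mathcal B_+$ and assume (a)–(c). Let $M_{K+1}$ consist of time 0 and all times that immediately follow an active move. Then $|M_{K+1}|\le n\epsilon T+1$, and $e^{K+1}$ changes only at these times.

For $k=K,\dots,1$, define $B_k=\bigcup_{t\in M_{k+1}}[t,t+w_k]$. Form $M_k$ by adding to $M_{k+1}$ every refresh time $t$ of group $k$ for which $t$ or $t-1$ lies in $B_k$. We claim, by downward induction, that $e^k$ vanishes outside $B_k$ and changes only at times in $M_k$.

If $t\notin B_k$, then (b) places the first visit to $u_k^t$ in $(t-w_k,t]$. The sequence $e^{k+1}$ is constant on that interval, so $e_t^k=0$. Outside $M_{k+1}$, a change of $e^k$ requires a refresh of group $k$ and a nonzero value just before or just after it. This proves the claim.

By (a), $|M_k|=O(\log^2T)|M_{k+1}|$, so every $M_k$ has size $\widetilde O(\epsilon T)$. For $k<K$, a nonzero entry of $\delta_k$ comes from a first visit during $B_{k+1}$. First visits occur only at refresh times or at times in $M_{K+1}$. Since $w_{k+1}=O(\beta w_k)$, there are $\widetilde O(\epsilon T\beta)$ such entries. The table $\delta_K$ has $\widetilde O(\epsilon T+T\beta^{-K})$ nonzero entries. Therefore $\|\delta\|_2^2\le v_T$ for a deterministic quantity
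$$v_T=\widetilde O\big(\epsilon^2(\epsilon T\beta+T\beta^{-K})\big)=\widetilde O\big(T\epsilon^{3-1/(K+1)}\big).$$
By the choice of $K$, $v_T=o(1)$.

**Step 4: Change of measure.** Reveal the table entries in the order of their first use, and stop shifting if the next shift would make $\|\delta\|_2^2$ exceed $v_T$. Condition on the coins, the bits and the controller's randomness. The next entry to be revealed, and its shift, are then determined by the entries already revealed. By the chain rule, the law of $W+\delta$ has relative entropy at most $v_T/2$ from the law of $W$. By Pinsker's inequality, the two laws are $o(1)$ apart in total variation.

On $\mathcal B_+$, when (a)–(c) hold, the shifting never stops early. By (9) and induction on time, the games $(+1,W)$ and $(-1,W+\delta)$ then produce the same states, actions and rewards. Hence $\mathbb P_-(\mathcal B_+)\ge\mathbb P_+(\mathcal B_+)-o(1)$. ∎
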